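# GENERIC UNIQUENESS OF MULTIPLIERS AND THE NUMBER OF SWITCHINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when, for generic smooth data, a process with constrained controls can have several multipliers in the maximum principle. The data may depend on time. They are either nonlinear, with a compact stratified control set, or affine in the control, with a polytope as control set. For a residual set of data with $n$ states, every measurable or relaxed process with $c\ge2$ linearly independent multipliers is bang-bang, and its number $k$ of switchings satisfies $(c-1)k\le n+c(n+1-c)$. In particular, $k\le 3n-2$. For every polytope other than a point, each pair allowed by this inequality is realized by global minimizers on an open set of data. For time-optimal trajectories of generic autonomous control-affine systems, with controls in a polytope, the inequality becomes $(c-1)k\le n-1+c(n-c)$, so that $k\le 3n-5$. This is sharp for a single input.

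## 1. Introduction

This paper asks which extremals of a control-constrained problem can have more than one multiplier.

In nonlinear programming, Kyparisis [9] characterized uniqueness of a given multiplier by the strict Mangasarian-Fromovitz condition, and Wachsmuth [12] characterized uniqueness for all costs by linear independence of the active gradients. Cortez and Rosenblueth [7] studied both results in optimal control. They found that the first one fails there: a control which jumps between the ends of an interval may have a unique multiplier without the corresponding normality property. Uniqueness for a given extremal was later characterized in [2].

These criteria do not say when uniqueness should be expected. In finite dimensions it holds for generic data, because linear independence does [10]. The same reasoning is unavailable in optimal control. A control with values at the vertices of the control set is never strongly normal in the sense of [7], and such controls persist under perturbation of the data. The question matters for second order conditions, since the test of Agrachev and Gamkrelidze [1] for bang-bang trajectories takes uniqueness as a hypothesis.

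The closest known results concern unconstrained controls. Bonnard and Kupka [4], for one input, and Chitour, Jean and Trélat [5, 6], for several, proved that nontrivial singular trajectories of generic control-affine systems have only one costate up to a factor. Their proofs differentiate identities which hold along the whole trajectory. For vertex-valued controls, those identities are available only at the switching times, which may accumulate or form a Cantor set. Indeed, for smooth single-input systems every measurable control can be optimal [11], and chattering extremals survive perturbation [8]. Boarotto and Sigalotti [3] proved that, for generic single-input systems, extremal controls are smooth outside a countable set. Their theorem does not concern the number of multipliers.

We shall prove that, for generic time-dependent data with $n$ states, a process with $c\ge 2$ independent multipliers is bang-bang with a finite number $k$ of switchings, and

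$$(c-1)k\le n+c(n+1-c). \tag{1}$$

No regularity of the control is assumed, the number of inputs is arbitrary, and one residual set of data serves for all time intervals and endpoints. Thus a singular arc, chattering, or merely $3n-1$ switchings force uniqueness. For polytopes, and for compact control sets of the type used in [7], every pair allowed by (1) occurs stably at global minimizers, provided there are at least two vertices. We then treat autonomous systems, the setting of [3, 4, 6]. For generic control-affine systems with controls in a polytope, a time-optimal trajectory with two independent costates is bang-bang with at most $3n-5$ switchings. For nonlinear autonomous systems we prove the same under the additional assumption that some costate is normal.

The main step replaces an arbitrary control, on an uncountable set of times, by a smooth one which satisfies the same identities to infinite order at one point. This is related in spirit to Sussmann's regularization of controls in the analytic case [11]. Averaging the control over shrinking intervals, and passing to isolated accumulation points of switchings, are devices used in [3]. Throughout, "generic" means residual. Unlike [3, 4, 6], we do not claim that the good set is open.

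## 2. The finite dimensional case

We first recall why uniqueness is generic in nonlinear programming, in a form which can be reused. We then prove the lemma that will bring measurable controls within reach of the same argument. Smooth means $C^\infty$, and submanifolds are embedded.

**• Counting equations**

The following is a version of the standard parametric transversality argument.

**Lemma 2.1.** *Let $\mathcal F$ be a separable Fréchet space, $\mathcal O\subset\mathcal F\times\mathbb R^{n_1}$ an open set, and $G:\mathcal O\to\mathbb R^{n_2}$ a continuous map, with $n_2>n_1$. Suppose $G$ is smooth on finite dimensional affine slices and, for each $\Delta\in\mathcal F$, the derivative $D_FG(F,w)\Delta$ is continuous in $(F,w)$. Then the set of $F$ for which there exists $w$ with $G(F,w)=0$ and $D_FG(F,w)$ onto is meager.*

**Proof.** Each such pair $(F,w)$ has a neighborhood $V\times K\subset\mathcal O$, with $V$ closed and $K$ compact, on which $D_FG$ maps a fixed subspace $E\subset\mathcal F$ isomorphically onto $\mathbb R^{n_2}$. Countably many of these neighborhoods cover all the pairs. For one of them, the set

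$$Z=\{F\in V\mid G(F,w)=0\text{ for some }w\in K\}$$

is closed. Fix $F\in Z$. The solutions $(\Delta,w)\in E\times\mathbb R^{n_1}$ of $G(F+\Delta,w)=0$ at which $D_FG|_E$ is invertible form a manifold of dimension $n_1<\dim E$. Its projection on $E$ is a null set and contains every $\Delta\in E$ with $F+\Delta\in Z$. Hence $Z$ has empty interior. $\square$

Our spaces $\mathcal F$ will consist of smooth functions, with the topology of uniform convergence of each derivative on compact sets. The maps $G$ will be built from finitely many derivatives of $F$ and finitely many flows, so the regularity assumptions will hold. We call the equations $G=0$ *independent* at a solution if $D_FG$ is onto there.

For example, suppose the gradients of some active constraints $g_i$ $(i\in J)$ are dependent at $x\in\mathbb R^n$. Then $g_i(x)=0$ $(i\in J)$ and $\sum_J\lambda_ig_i'(x)=0$, with one $\lambda_i$ equal to $1$. These are $n+|J|$ independent equations in $n+|J|-1$ unknowns. So, for generic constraints, multipliers are unique at every feasible point.

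**• Uncountable sets**

A smooth map is *flat* at a point if it vanishes there together with all its derivatives.

**Lemma 2.2.** *Let $W\subset\mathbb R^q$ be uncountable. There is a submanifold $M$, with $W\cap M$ uncountable, which has the following properties.*

*a. A smooth map defined on an open subset of $M$ is flat at all but countably many of its zeros in $W$.*

*b. Suppose a linear system $A(w)\eta=b(w)$, with coefficients smooth on an open subset of $M$, is solvable at uncountably many points of $W$. Then some smooth function $\eta(w)$, defined on an open subset of $M$, solves it at uncountably many points of $W$.*

**Proof.** Among the submanifolds which contain uncountably many points of $W$, let $M$ have the least dimension.

(a) It suffices to consider a real function $\psi$ in one chart. As in the proof of Sard's theorem, a zero at which $\psi$ is not flat lies in one of the countably many sets $\{\partial^\beta\psi=0,\ d\,\partial^\beta\psi\neq0\}$. Each is a submanifold of smaller dimension, so it contains only countably many points of $W$.

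(b) At each point where the system is solvable, choose a nonzero minor of $A(w)$ of the largest size, possibly empty. The same minor is chosen at uncountably many points. On the open set where it does not vanish, solve the corresponding rows for the corresponding unknowns, and set the other unknowns equal to zero. At the chosen points the remaining rows follow from these. $\square$

## 3. Optimal control

Let $U\subset\mathbb R^m$ be a nonempty compact set, partitioned into finitely many submanifolds called *strata*. The strata of dimension zero are assumed to be single points, and we call them *vertices*. Write $F=(-L,f)$, a column vector in $\mathbb R^{1+n}$ depending on $(t,x,u)\in\mathbb R\times\mathbb R^n\times\mathbb R^m$, where $n\ge1$. We consider two spaces of data.

- In the *nonlinear case*, $\mathcal F$ consists of all smooth $F$.
- In the *affine case*, $U$ is a convex polytope stratified by the relative interiors of its faces, and $\mathcal F$ consists of the smooth $F$ which are affine in $u$.

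The nonlinear case includes finite sets and compact semialgebraic sets. It also includes the control sets of [7],

$$U=\{u\mid\varphi_\alpha(u)\le0\ (\alpha\in R),\ \varphi_\beta(u)=0\ (\beta\in Q)\}, \tag{2}$$

when they are compact, $\varphi$ is smooth and the active gradients are independent. These sets are stratified by the active indices.

A *process* on $T=[t_0,t_1]$ is a pair $(x,\sigma)$, where $\sigma_t$ is a measurable family of probability measures on $U$ and $x$ is an absolutely continuous solution of

$$\dot x(t)=\int_U f(t,x(t),u)\,\sigma_t(du).$$

Ordinary controls correspond to $\sigma_t=\delta_{u(t)}$. Problem (P) is to minimize

$$I(x,\sigma)=\int_T\int_U L(t,x(t),u)\,\sigma_t(du)\,dt$$

subject to $x(t_0)=\xi_0$ and $x(t_1)=\xi_1$. A process is *bang-bang with $k$ switchings* if, up to a null set, its control is ordinary and piecewise constant, takes only vertices as values, and has $k$ jumps.

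**Definition 3.1.** Let $H=pf-\lambda L$, where $p$ is a row vector. A *multiplier* of $(x,\sigma)$ is a pair $(\lambda,p(\cdot))$, with $\lambda\ge0$ and $p$ absolutely continuous, such that for almost all $t$:

i. $\dot p(t)=-\int_U H_x(t,x(t),u,p(t),\lambda)\,\sigma_t(du)$;

ii. $\sigma_t$ is concentrated on the maximizers of $H(t,x(t),\cdot,p(t),\lambda)$ over $U$.

By the maximum principle [13], a solution of (P) has a nonzero multiplier. Two different multipliers with $\lambda=1$ are linearly independent.

**Note 3.2.** In [7], condition (ii) is replaced by the Karush-Kuhn-Tucker conditions for the maximization of $H$. The two are equivalent when $H$ and $\varphi$ are affine in $u$. In the nonlinear case we need (ii) itself. At a vertex of (2) the active gradients span $\mathbb R^m$, so a vertex-valued control always fails the strong normality test of [7, Note 4.4].

We arrange $c$ independent multipliers as the rows of a $c\times(1+n)$ matrix $P(t)$. It has rank $c$ at every time, because (i) is linear in $(\lambda,p)$. For $z=(t,x,P)$ put

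$$h(z,u)=PF(t,x,u),\qquad X(z,u)=\big(1,\ f(t,x,u),\ -P\,[\,0\ \ F_x(t,x,u)\,]\big).$$

Along the process, $z(t)$ is Lipschitz and $\dot z=\int X(z,u)\,\sigma_t(du)$.

**• Formal singular arcs**

For the moment let $c=2$, and let $\mathcal Z$ be the set of all $z$ whose matrix $P$ has rank two.

A *configuration* is a list $\mathbf u=(u_1,\dots,u_r)$ of distinct points of $U$. In the affine case we require them to be affinely independent vertices. If $u_j$ lies in a stratum of dimension $d_j$, the *degree* of $\mathbf u$ is

$$d=r-1+d_1+\dots+d_r .$$

Thus $d=0$ only for a single vertex. Let $D_j$ denote the differential with respect to $u$ along the stratum of $u_j$. Using charts of the strata, define $C_F(z,\mathbf u)\in\mathbb R^{2d}$ as the list

$$h(z,u_j)-h(z,u_1)\quad(2\le j\le r),\qquad D_jh(z,u_j)\quad(1\le j\le r).$$

This is linear in $F$. Since $P$ has rank two, interpolation at the points $u_j$ shows that

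$$\phi\mapsto C_\phi(z,\mathbf u)\ \text{ is onto }\mathbb R^{2d},\text{ as }\phi\in\mathcal F\text{ ranges over functions of }u\text{ alone.} \tag{3}$$

**Definition 3.3.** All curves here are smooth and defined near $s=0$.

a. In the nonlinear case, a *formal critical curve* is a point $z\in\mathcal Z$ together with a curve $v(s)$ in a stratum, with $v'(0)\ne0$, such that $C_F(z,v(s))$ is flat at $0$.

b. A *formal singular arc* consists of a curve $\zeta(s)$ in $\mathcal Z$, a curve $\mathbf u(s)$ of configurations with fixed strata and degree $d\ge1$, and real functions $\alpha_j(s)$ with sum $1$, such that

$$\zeta'(s)=\sum_{j=1}^r\alpha_j(s)X(\zeta(s),u_j(s)) \tag{4}$$

and $C_F(\zeta(s),\mathbf u(s))$ is flat at $0$. Its *velocity* is the $x$-component of $\zeta'$.

**Lemma 3.4.** *For a residual set of $F\in\mathcal F$:*

*a. $C_F(z,\mathbf u)\neq0$ whenever $d>\dim\mathcal Z$;*

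*b. there is no formal critical curve;*

*c. there is no formal singular arc.*

**Proof.** We use countable atlases, so there are countably many choices of $r$, strata and charts. We fix one choice and apply Lemma 2.1. Let $l=\dim\mathcal Z$.

(a) There are $2d$ equations, independent by (3), in at most $l+d$ unknowns.

(b) Let the stratum have dimension $d\ge1$. The vanishing of the $l$-jet of $C_F(z,v(s))$ gives $2d(l+1)$ equations. The unknowns are $z$ and the $l$-jet of $v$, which number $l+d(l+1)$.

To check independence, take coordinates $y$ on the stratum in which $v(s)=(s,0,\dots,0)$. For arbitrary smooth $\mathbb R^2$-valued functions $g_1,\dots,g_d$, the function

$$\int_0^{y_1}g_1(s)\,ds+\sum_{i\ge2}y_i\,g_i(y_1)$$

has differential $(g_1(s),\dots,g_d(s))$ at $v(s)$. Near $v(0)$ it is the restriction to the stratum of some $P\phi(u)$. So the $l$-jet can be varied arbitrarily.

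(c) The $l$-jet of $C_F(\zeta(s),\mathbf u(s))$ is determined by $F$, $\zeta(0)$, and the $l$-jets of $\mathbf u$ and $\alpha_2,\dots,\alpha_r$. Again there are $2d(l+1)$ equations in $l+d(l+1)$ unknowns.

The time component of $\zeta(s)$ is $t_*+s$ for some $t_*$. Add $\varepsilon(t-t_*)^i\phi(u)$ to $F$, where $0\le i\le l$. The solution of (4) changes by $O(\varepsilon s^{i+1})$. Hence the derivative of $C_F(\zeta(s),\mathbf u(s))$ with respect to $\varepsilon$ is

$$s^i\,C_\phi(\zeta(0),\mathbf u(0))+O(s^{i+1}). \tag{5}$$

By (3), these derivatives span all $l$-jets. $\square$

Now take a process with two independent multipliers, and let $\Phi(t)$ be the set of points of $U$ which maximize both components of $h(z(t),\cdot)$. The graph of $\Phi$ is closed and $\sigma_t(\Phi(t))=1$ almost everywhere. Therefore $\Phi(t)\ne\emptyset$ for every $t$. Put

$$\Sigma=\{t\in T\mid\Phi(t)\text{ is not a single vertex}\}.$$

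**Lemma 3.5.** *Suppose $F$ satisfies 3.4(a) and 3.4(b), and $\Sigma$ is uncountable. Then there is a formal singular arc with $\zeta(0)=z(t)$ and $u_j(0)\in\Phi(t)$ for some $t$. It can be chosen so that its velocity is either nonzero at $0$ or flat at $0$.*

**Proof.** A difference quotient $(z(t')-z(t))/(t'-t)$ is an average of vectors $X(z(\tau),u)$ with $u\in\Phi(\tau)$ and $\tau$ between $t$ and $t'$. Since $\Phi$ has compact graph, every limit of such quotients as $t'\to t$ belongs to the convex hull of $X(z(t),\Phi(t))$.

We choose a configuration $\mathbf u(t)$ for each $t\in\Sigma$. In the nonlinear case, $C_F(z(t),\cdot)$ vanishes on every finite subset of $\Phi(t)$. By 3.4(a), $\Phi(t)$ is finite, and we let $\mathbf u(t)$ list its points. In the affine case $\Phi(t)$ is a face of $U$, and we take an affine basis from among its vertices. In both cases $d\ge1$ and $C_F(z(t),\mathbf u(t))=0$. Moreover, every limit of difference quotients at $t$ is an affine combination of the vectors $X(z(t),u_j(t))$.

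Pass to an uncountable subset of $\Sigma$ on which $r$, the strata and the charts are fixed. Let $W$ be the set of the corresponding points $w(t)=(z(t),\mathbf u(t))$. They are distinct, since $t$ is one of their coordinates. Take $M$ as in Lemma 2.2.

All but countably many points $w(t)$ of $W\cap M$ are limits of other points $w(t_i)$ of that set. Along a subsequence, the unit secants converge to a unit vector $Y=(Y_z,Y_{\mathbf u})$ tangent to $M$, with

$$Y_z=\lim_i\ \frac{z(t_i)-z(t)}{t_i-t}\cdot\frac{t_i-t}{|w(t_i)-w(t)|}.$$

Both factors are bounded, so we may assume that both converge. According as the second limit is nonzero or zero, a multiple of $Y$ solves one of the following systems:

(S1) $\ Y_z=X(z,u_1)+\sum_{j\ge2}\alpha_j\,[X(z,u_j)-X(z,u_1)]$;

(S2) $\ Y_z=0$, and a specified coordinate of $Y_{\mathbf u}$ equals $1$.

In a chart of $M$ these are finitely many linear systems, with smooth coefficients, in the tangent vector $Y$ and the numbers $\alpha_j$. One of them is solvable at uncountably many points of $W$. By Lemma 2.2(b) it is solved, at uncountably many points of $W$, by a smooth vector field $Y$ on an open subset of $M$ and smooth functions $\alpha_j$.

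By Lemma 2.2(a) we can select one of these points, $w_*$, at which both the residual of the system and $C_F|_M$ are flat. We can also require the $x$-component of $Y$ to be either nonzero or flat at $w_*$. Let $(\zeta(s),\mathbf u(s))$ be the integral curve of $Y$ through $w_*$. Then $C_F(\zeta(s),\mathbf u(s))$ is flat at $0$.

Suppose the system is (S2). Then $\zeta(s)-\zeta(0)$ is flat and $u_j'(0)\neq0$ for some $j$. This is impossible in the affine case, where the $u_j$ are vertices. In the nonlinear case $(\zeta(0),u_j(s))$ is a formal critical curve, contrary to 3.4(b).

So the system is (S1). With $\alpha_1=1-\sum_{j\ge2}\alpha_j$, equation (4) holds along the curve up to a flat error. By Gronwall's inequality, the exact solution of (4), with the same $\alpha(s)$, $\mathbf u(s)$ and initial value, differs from $\zeta$ by a flat function. It gives the required arc. $\square$

**• Switchings**

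We now allow any $c\ge2$.

**Definition 3.6.** A *chain of length $k\ge1$ and rank $c$* consists of times $\tau_1<\dots<\tau_k$, vertices $a_{j-1}\ne b_j$ $(1\le j\le k)$, and a continuous curve $z(t)=(t,x(t),P(t))$ on $[\tau_1,\tau_k]$, where $P$ has $c$ independent rows, such that

i. $\dot z=X(z,a_j)$ on $(\tau_j,\tau_{j+1})$ for $1\le j<k$;

ii. $h(z(\tau_j),b_j)=h(z(\tau_j),a_{j-1})$ for $1\le j\le k$.

**Lemma 3.7.** *For a residual set of $F\in\mathcal F$, every chain satisfies (1).*

**Proof.** Fix $c$, $k$ and the vertices. Conditions (i) and (ii) are preserved when $P$ is multiplied on the left by a constant invertible matrix. So we may assume that $c$ specified columns of $P(\tau_1)$ form the identity. Then (ii) is a system of $ck$ equations. Its unknowns are the times, $x(\tau_1)$ and the other entries of $P(\tau_1)$, which number $k+n+c(n+1-c)$. By Lemma 2.1 it remains to prove independence.

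Given $j$ and $v\in\mathbb R^{1+n}$, perturb $F$ in the direction

$$\Delta(t,x,u)=\chi(t)\,\ell(u)\,v. \tag{6}$$

Here $\ell$ is affine, with $\ell(a_{j-1})=0$ and $\ell(b_j)=1$. The function $\chi$ equals $1$ at $\tau_j$ and, if $j>1$, vanishes near $[\tau_1,\tau_{j-1}]$.

The curve $z$ does not change on $[\tau_1,\tau_j]$, and neither do the first $j-1$ blocks of equations. The $j$th block has derivative $P(\tau_j)v$, which is arbitrary. So the derivative is block triangular with surjective diagonal blocks. $\square$

We can now prove the first main result.

**Theorem 3.8.** *In both the nonlinear and the affine case there is a residual set $\mathcal R\subset\mathcal F$ with the following property. Let $F\in\mathcal R$, and consider any process, on any interval and with any endpoints. If it has $c\ge2$ linearly independent multipliers, then it is bang-bang, and its number $k$ of switchings satisfies*

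$$(c-1)k\le n+c(n+1-c).$$

*In particular, a process has at most one nonzero multiplier up to a factor, unless it is bang-bang with at most $3n-2$ switchings.*

**Proof.** Let $\mathcal R$ be the intersection of the sets in Lemmas 3.4 and 3.7. Form $\Phi$ and $\Sigma$ from two of the multipliers. By Lemmas 3.5 and 3.4(c), $\Sigma$ is countable.

For a vertex $a$, let $E_a=\{t\mid a\in\Phi(t)\}$. These finitely many closed sets cover $T\setminus\Sigma$, and hence $T$. The set $\Sigma_1$ of times belonging to at least two of them is closed and contained in $\Sigma$. By connectedness, an interval disjoint from $\Sigma_1$ lies in a single $E_a$. On such an interval $\Phi(t)=\{a\}$ outside $\Sigma$, so $\sigma_t=\delta_a$ almost everywhere.

It follows that any $k$ consecutive points $\tau_1<\dots<\tau_k$ of $\Sigma_1$ give a chain of rank two. Indeed, let $a_j$ be the control on $(\tau_j,\tau_{j+1})$ and let $a_0$ be any vertex in $\Phi(\tau_1)$. Then $a_{j-1}\in\Phi(\tau_j)$, and we take for $b_j$ another vertex in $\Phi(\tau_j)$.

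Suppose $\Sigma_1$ is infinite. Its set of accumulation points is nonempty, compact and countable, so it has an isolated point $\tau$. On at least one side of $\tau$, the nearby points of $\Sigma_1$ form a monotone sequence tending to $\tau$. This gives chains of every length, contrary to Lemma 3.7. Therefore $\Sigma_1$ is finite and the process is bang-bang.

By continuity, the two vertices which meet at a switching both maximize $H$ there, for each of the $c$ multipliers. So, if $k\ge1$, the switchings form a chain of length $k$ and rank $c$, and (1) follows. For $k=0$, (1) holds because $c\le n+1$. The last assertion is the case $c=2$. $\square$

**Corollary 3.9.** *Let $F\in\mathcal R$, and fix any $T$ and $\xi_0$. For almost every $\xi_1$, no process from $\xi_0$ to $\xi_1$ has two independent multipliers.*

**Proof.** Such a process is bang-bang. A nontrivial combination of the two multipliers has $\lambda=0$. It is a nonzero solution of $\dot p=-pf_x$ which annihilates the jump of $f$ at each switching. Thus $p(t_1)$ annihilates the derivatives of $x(t_1)$ with respect to the switching times. So $\xi_1$ is a critical value of one of countably many smooth maps, and Sard's theorem applies. $\square$

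**• The bound is attained**

The next result shows that no pair allowed by (1) can be excluded, even at global minimizers.

**Theorem 3.10.** *Consider the affine case, or the nonlinear case with $U$ as in (2), and suppose $U$ has at least two vertices. Let $2\le c\le n+1$ and $k\ge1$ satisfy (1). Then there is a nonempty open set $\mathcal V\subset\mathcal F$ such that, for each $F\in\mathcal V$ and suitable endpoints, (P) on $T=[0,1]$ has a unique global solution, which is bang-bang with $k$ switchings and has $c$ independent multipliers with $\lambda=1$.*

**Proof.** *Step 1: a linear map.* Fix $0<\tau_1<\dots<\tau_k<1$. Put $e=n+1-c$ and $q=\max(k-e,0)$, and let

$$\omega(t)=\prod_j(t-\tau_j),\qquad\rho(t)=(1,t^q,\dots,t^{(c-1)q})^*,\qquad\gamma(t)=(1,t,\dots,t^{e-1})^*,$$

where $*$ denotes transpose and $\gamma$ is empty if $e=0$. We claim that the map

$$(\theta,B)\in\mathbb R^k\times\mathbb R^{c\times e}\ \longmapsto\ \big(\theta_j\rho(\tau_j)+B\gamma(\tau_j)\big)_{j=1}^k\in\mathbb R^{ck}$$

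has rank $\min(ck,\,k+ce)$.

If $k\le e$, it is onto by interpolation. Let $k>e$. Numbers $y_j$ are the values at the $\tau_j$ of a polynomial of degree less than $e$ exactly when $\sum_jy_j\tau_j^i/\omega'(\tau_j)=0$ for $0\le i<q$. The kernel is therefore isomorphic to the space of $\theta$ satisfying

$$\sum_j\theta_j\tau_j^i/\omega'(\tau_j)=0\qquad(0\le i<cq).$$

This Vandermonde system has a solution space of dimension $\max(0,k-cq)$, which proves the claim.

By (1), the image has codimension at most $n$. Hence there is a polynomial $c\times n$ matrix $\Gamma(t)$ such that

$$(\theta,B,\xi)\mapsto\big(\theta_j\rho(\tau_j)+B\gamma(\tau_j)+\Gamma(\tau_j)\xi\big)_{j=1}^k\quad\text{is onto.} \tag{7}$$

*Step 2: the data.* Choose two vertices $a_\pm$, adjacent in the affine case. Let $U'$ be the edge joining them in the affine case, and $\{a_-,a_+\}$ otherwise. Let $\ell$ be an affine function with $\ell(a_\pm)=\pm1$.

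There is a smooth $\kappa(u)$, affine in the affine case, which vanishes on $U'$ and satisfies $\kappa\ge\operatorname{dist}(\cdot,U')$ on $U$. For a polytope, take a large multiple of an affine function exposing the edge. For (2), the active constraints are coordinates near $a_\pm$. Take there a large multiple of minus the sum of the active $\varphi_\alpha$, and glue it to a large constant.

With $N=2+2|\ell'|$, define

$$\tilde F_0(t,x,u)=\ell(u)\begin{pmatrix}\omega(t)\rho(t)+\Gamma(t)x\\ \gamma(t)\end{pmatrix}-N\kappa(u)\,(1,0,\dots,0)^* .$$

We use the data $F=(-L,\varepsilon\tilde f)$, where $\tilde F=(-L,\tilde f)$ is near $\tilde F_0$ and $\varepsilon>0$ is small. Let $\tilde P$ have rows $(\lambda,\varepsilon p)$. Then $h=\tilde P\tilde F$, and the state and adjoint equations read

$$\dot x=\varepsilon\tilde f,\qquad \dot{\tilde P}=-\varepsilon\tilde P\,[\,0\ \ \tilde F_x\,]. \tag{8}$$

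These equations also make sense for $\varepsilon=0$.

*Step 3: the multipliers.* For $\tau'$ near $\tau=(\tau_1,\dots,\tau_k)$, let $u_0(t)$ be $a_+$ or $a_-$ according to the sign of $\prod_j(t-\tau_j')$. Let $(x_0,\tilde P)$ solve (8) with this control, $x_0(0)=\xi$ and $\tilde P(0)=[\,I_c\ \ B\,]$. Put

$$S(t)=\tfrac12\tilde P(t)\big[\tilde F(t,x_0(t),a_+)-\tilde F(t,x_0(t),a_-)\big].$$

For $(\tilde F,\varepsilon)=(\tilde F_0,0)$ we have $S=\omega\rho+B\gamma+\Gamma\xi$. The equations $S(\tau_j')=0$ $(1\le j\le k)$ then hold at $(\tau',B,\xi)=(\tau,0,0)$, and their derivative there is onto by (7). By the implicit function theorem they have a solution for all $(\tilde F,\varepsilon)$ near $(\tilde F_0,0)$. As $(\tilde F,\varepsilon)\to(\tilde F_0,0)$, this solution tends to $(\tau,0,0)$ and $S\to\omega\rho$ in Lipschitz norm. The positive constants $\beta_i$ and $K_i$ below are uniform in a small neighborhood of $(\tilde F_0,0)$.

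Let $v$ be one of the $c$ row vectors $e_1,\ e_1+e_2,\ \dots,\ e_1+e_c$, where the $e_i$ form the standard basis. Then $1\le v\rho\le2$ on $T$, so $\omega\,v\rho$ has simple zeros at the $\tau_j$ and no others. Consequently $vS$ has the sign of $\prod_j(t-\tau_j')$, and

$$|vS(t)|\ge\beta_1\delta(t),\qquad\text{where }\ \delta(t)=\min_j|t-\tau_j'|.$$

Let $H(t,x,u)=v\tilde P(t)\tilde F(t,x,u)$, for which $\lambda=1$. By the choice of $N$, the function $H(t,x_0(t),\cdot)+N\kappa$ has Lipschitz constant at most $N-1$ on the convex hull of $U$. So replacing $u\in U$ by a nearest point $u'\in U'$ increases $H$ by at least $|u-u'|$. Replacing $u'$ by $u_0(t)$ increases it by $2|vS(t)|\,|u'-u_0(t)|/|a_+-a_-|$. Therefore

$$H(t,x_0(t),u_0(t))-H(t,x_0(t),u)\ge\beta_2\,\delta(t)\,|u-u_0(t)|\qquad(u\in U). \tag{9}$$

Thus the $c$ choices of $v$ give independent multipliers with $\lambda=1$.

*Step 4: optimality.* Let $(x,\sigma)$ be a process with the same endpoints as $x_0$. For small $\varepsilon$ it stays in the unit ball. Put

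$$\eta(t)=\int_U|u-u_0(t)|\,\sigma_t(du),\qquad D=\int_T\eta(t)\,dt.$$

Gronwall's inequality gives $\|x-x_0\|_\infty\le K_1\varepsilon D$. Writing $L=pf-H$ and integrating by parts, we obtain

$$I(x,\sigma)-I(x_0,u_0)=\int_T\!\int_U\big[H(t,x_0,u_0)-H(t,x,u)+H_x(t,x_0,u_0)(x-x_0)\big]\,\sigma_t(du)\,dt .$$

The integrand differs from the left side of (9) by at most $K_2|x-x_0|\,(|x-x_0|+|u-u_0|)$. So the difference of costs is at least $\beta_2\int_T\delta\eta\,dt-K_3\varepsilon D^2$.

Since $\eta\le\operatorname{diam}U$, the set where $\delta<D/(4k\operatorname{diam}U)$ contributes at most $D/2$ to $\int_T\eta\,dt$. Hence

$$\int_T\delta\eta\,dt\ge\frac{D^2}{8k\operatorname{diam}U}.$$

For small $\varepsilon$, the difference of costs is therefore positive unless $D=0$. Fixing such an $\varepsilon$ and letting $\tilde F$ vary gives the open set $\mathcal V$. $\square$

## 4. Time-optimal control

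The perturbations used above depend on time, so Theorem 3.8 says nothing about autonomous systems. We now treat these.

Let $n\ge2$. Let $\mathcal F_0$ be the space of smooth maps $f(x,u)$ with values in $\mathbb R^n$, again in the nonlinear or the affine case. In the latter,

$$f(x,u)=f_0(x)+\sum_{i=1}^m u^if_i(x).$$

A *costate* of a process is a function $p$ satisfying 3.1(i) and (ii) with $H=pf$. It is *normal* if $\max_UH>0$ on $T$.

We keep the notions of Section 3, with $F=f$, with matrices $P$ of size $c\times n$, and with $X(z,u)=(1,f,-Pf_x)$. The proofs of 3.4(a) and 3.4(b) used only perturbations depending on $u$, so they remain valid. So does Lemma 3.5, which involves no perturbation. The remaining part of Lemma 3.4 needs a new argument, because a formal arc may now be at rest.

**Lemma 4.1.** *For a residual set of $f\in\mathcal F_0$:*

*a. no formal singular arc has nonzero velocity at $0$;*

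*b. in the affine case, no formal singular arc has velocity flat at $0$.*

**Proof.** (a) The count is that of 3.4(c), and we need only prove independence. Let $x(s)$ be the state component of $\zeta(s)$. Since $x'(0)\ne0$, there is a smooth function $\theta$ on $\mathbb R^n$ with $\theta(x(s))=s$ for small $s$. Given $\phi(u)$, let $\psi$ be smooth on $\mathbb R$ and equal to $\sum_j\alpha_j(s)\phi(u_j(s))$ near $0$. Perturb $f$ by $\varepsilon\Delta$, where

$$\Delta(x,u)=\theta(x)^i\,\big[\phi(u)-\psi(\theta(x))\big].$$

We have

$$\sum_j\alpha_j(s)\Delta(x,u_j(s))=\theta(x)^i\,\big[\psi(s)-\psi(\theta(x))\big].$$

This vanishes at $x=x(s)$, and its $x$-derivative there is $O(s^i)$. So in (4) the curve $x(s)$ is unchanged and $P(s)$ changes by $O(\varepsilon s^{i+1})$. The term containing $\psi$ does not depend on $u$, so it does not contribute to $C_\Delta$. We obtain (5) again, and independence follows from (3).

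(b) Here the $u_j$ are fixed, affinely independent vertices and $d=r-1$. For given $x$ and weights $\alpha_j$ with sum $1$, put

$$\bar f=\sum_j\alpha_jf(x,u_j),\qquad A=\sum_j\alpha_jf_x(x,u_j),$$

and let $B$ be the $n\times d$ matrix with columns $f(x,u_j)-f(x,u_1)$ $(j\ge2)$. The linear map $f\mapsto(\bar f,A,B)$ is onto.

Suppose an arc has flat velocity, and evaluate these quantities and $P$ at $s=0$. Then $\bar f=0$, and both $x(s)-x(0)$ and $P(s)B$ are flat. In particular,

$$PB=0,\qquad PAB=0. \tag{10}$$

Let $b=\operatorname{rank}B$. By (10), $b\le n-2$. In the counts below, a $2\times n$ matrix of rank two is normalized so that two of its columns form the identity. It then has $2(n-2)$ free entries.

*Case $b=d$.* Flatness of the velocity and injectivity of $B$ imply that $\alpha(s)-\alpha(0)$ is flat. So $P(s)-Pe^{-sA}$ is flat, and $PA^iB=0$ for all $i\ge0$. The row vectors which annihilate every $A^iB$ thus form an $A$-invariant space of dimension at least two. This space contains an invariant plane. Hence there are a normalized $2\times n$ matrix $Q$ and a $2\times2$ matrix $K$ such that

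$$\bar f=0,\qquad QB=0,\qquad QA=KQ .$$

These are $3n+2d$ independent equations in the $3n+d$ unknowns $(x,\alpha,Q,K)$. Lemma 2.1 applies.

*Case $\nu:=d-b\ge1$.* After reordering columns, $B=[B_0\ B_1]$, where $B_0$ has $b$ independent columns. For some $b\times\nu$ matrix $K$,

$$\bar f=0,\qquad B_1=B_0K. \tag{11}$$

These equations are independent. Their number exceeds that of the unknowns $(x,\alpha,K)$ by

$$\epsilon_1=\nu(n-b-1)-b.$$

By (10) we may adjoin the equations $PB_0=0$ and $PAB_0=0$, together with the unknown $P$. The enlarged system is still independent. To see this, vary $B_0$ to prescribe the variation of $PB_0$, then $A$ to prescribe that of $PAB_0$, and finally $B_1$ and $\bar f$. Its excess of equations over unknowns is

$$\epsilon_2=\epsilon_1+4b-2(n-2).$$

Since

$$\epsilon_1+\epsilon_2=2(\nu-1)(n-b-1)+2>0,$$

Lemma 2.1 applies either to (11) or to the enlarged system. $\square$

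A time-optimal trajectory has no self-intersections, since a loop could be removed. The next theorem therefore covers all such trajectories in the affine case.

**Theorem 4.2.** *There is a residual set of $f\in\mathcal F_0$ with the following property. Let $(x,\sigma)$ be a process with $c\ge2$ linearly independent costates. In the nonlinear case assume also that one of them is normal. Then:*

*a. outside a closed countable set of times, the control is, up to a null set, locally constant and equal to a vertex;*

*b. if $x$ is injective, in particular if it is time-optimal, the process is bang-bang and its number $k$ of switchings satisfies*

$$(c-1)k\le n-1+c(n-c). \tag{12}$$

*In particular, $k\le3n-5$ in (b).*

**Proof.** Form $\Phi$ and $\Sigma$ from two independent costates, one of them normal in the nonlinear case. If $\Sigma$ were uncountable, Lemma 3.5 would give a formal singular arc whose velocity is nonzero or flat at $0$. In the affine case this contradicts Lemma 4.1.

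In the nonlinear case, the points $u_j(0)$ belong to some $\Phi(t)$. So the normal costate $p$ satisfies

$$p(t)\sum_j\alpha_j(0)f(x(t),u_j(0))=\max_UH>0.$$

The velocity is then nonzero, contrary to 4.1(a). Thus $\Sigma$ is countable, and (a) follows as in the proof of Theorem 3.8.

For (b), consider chains along which $x$ is injective. Since $f$ is autonomous we may set $\tau_1=0$. This leaves $k-1+n+c(n-c)$ unknowns for the $ck$ equations.

In (6), replace $\chi(t)$ by a function $\chi(x)$ which equals $1$ at $x(\tau_j)$ and, if $j>1$, vanishes near the compact set $x([\tau_1,\tau_{j-1}])$. Such a function exists by injectivity. The triangular argument of Lemma 3.7 then proves independence. Hence, for generic $f$, all these chains satisfy (12). The last two paragraphs of the proof of Theorem 3.8 now apply, with (12) in place of (1). $\square$

We finish by showing that (12) is exact for a single input.

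**Theorem 4.3.** *Consider the affine case with $U=[-1,1]$. Let $2\le c\le n$ and $k\ge1$ satisfy (12). Then there is a nonempty open subset of $\mathcal F_0$ in which every system has a time-optimal bang-bang trajectory with $k$ switchings and $c$ independent normal costates.*

**Proof.** Inequality (12) is (1) for $n-1$ states. Apply Theorem 3.10 with $n-1$ states and the control set $\{-1,1\}$, and write the data as $(L_\pm,f_\pm)$. The open set $\mathcal V$ contains data with compact support. Adding a constant to $L$ changes neither solutions nor multipliers. So we may assume that $\mathcal V$ contains bounded data with $L_\pm\ge1$.

On $\mathbb R^n$, with coordinates $y=(t,x)$, define

$$g_\pm=\frac{(1,f_\pm)}{L_\pm},\qquad\frac{dy}{ds}=w_+g_+(y)+w_-g_-(y),\qquad w_\pm=\frac{1\pm u}2 .$$

These fields are bounded. Hence, for all nearby systems, the trajectories which start in the unit ball and last at most $1+\sup L$ stay in a fixed compact set. On that set, each nearby system has the same form for some data in $\mathcal V$.

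Along such a trajectory $t$ increases. Using $t$ as the parameter gives a process whose control $\sigma_t$ has weights proportional to $w_\pm/L_\pm$, and whose cost is the elapsed time. So the global solution provided by Theorem 3.10 is a time-optimal trajectory with $k$ switchings.

For a multiplier $(\lambda,p)$ of that solution, let $\mathcal H(t)$ be the value of $H$ along it, and put $\pi=(-\mathcal H,p)$. The function $\mathcal H$ is continuous, and $d\mathcal H/dt=H_t$ between switchings. We have

$$\pi g_\pm=\lambda+\frac{H(t,x,\pm1,p,\lambda)-\mathcal H}{L_\pm}.$$

Thus the control in use maximizes $\pi g_\pm$, and the maximum is $\lambda$. For the field $g$ in use the numerator vanishes along the trajectory, so

$$-\pi g_y=-(H_t,H_x)/L=d\pi/ds.$$

Hence $\pi$ is a costate, and it is normal when $\lambda=1$. The map $(\lambda,p)\mapsto\pi$ is linear, and it is injective because $\lambda=\pi g$. The $c$ multipliers therefore give $c$ independent normal costates. $\square$
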